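\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vc}{{\bf c}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vq}{{\bf q}}
\newcommand{\vs}{{\bf s}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vP}{{\bf P}}

\begin{document}
\title{Log-Optimal Portfolio Selection Using the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
V'yugin showed that the log-optimal portfolio computed from well-calibrated
forecasts of return vectors grows, almost surely and in any market with bounded
positive returns, asymptotically at least as fast as every portfolio that is a
continuous function of side information. We give a short elementary proof of
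this theorem. Map each forecast in a finite grid to the rounded empirical
distribution of the outcomes that have followed it. This map has a cycle, and
a forecast drawn uniformly from the cycle is calibrated. No approachability,
minimax or fixed point theorem is used. The proof includes the refinement of
the grids, which the original paper only outlines.
\end{abstract}

\section{Introduction}\label{intro}

We work in the market model of Breiman~\cite{Bre61} and Cover~\cite{Cov91}.
There are $k$ assets. In round $t$ their prices are multiplied by the
coordinates of a return vector $\vx_t\in A=[\lambda_1,\lambda_2]^k$, where
$0<\lambda_1<\lambda_2<\infty$. Before the round, the investor sees a signal
$\vz_t$ from a compact metric space $C$ and selects a portfolio, that is, a point
of the simplex $\Gamma$ of probability vectors in $\mathbb R^k$. A stationary
strategy is a function $\vb(\cdot):C\to\Gamma$. From a unit of capital,
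portfolios $\vb_1^*,\vb_2^*,\dots$ and a stationary strategy produce, respectively,
$$
S_T^*=\prod_{t=1}^T(\vb_t^*\cdot\vx_t)\qquad\mbox{and}\qquad
S_T=\prod_{t=1}^T(\vb(\vz_t)\cdot\vx_t).
$$
The investor's aim is to have, for every continuous $\vb(\cdot)$,%
\footnote{We write $\log$ for the binary and $\ln$ for the natural logarithm.}
\begin{equation}\label{opt}
\liminf_{T\to\infty}\frac1T\log\frac{S_T^*}{S_T}\ge 0.
\end{equation}

In the probabilistic approach, the returns form a random process, and the best
growth rate is attained by maximizing the conditional expectation of the
logarithmic return; see Algoet and Cover~\cite{AlC88}.

In the worst-case approach, the returns are arbitrary and the capital is spread
over a class of reference strategies; see Cover~\cite{Cov91} and Cover and
Ordentlich~\cite{CoO96}. This quickly yields \emph{some} strategy satisfying
(\ref{opt}): give capital $2^{-i}$ to the $i$th member of a uniformly dense
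sequence of continuous strategies. Vovk~\cite{Vov06} uses such a sequence for
general loss functions. The argument involves no forecasts and says nothing
about an investor who acts on them.

The main theorem of V'yugin~\cite[Theorem~3]{Vyu14} concerns such an investor.
It states that one can forecast arbitrary returns by distributions that are
calibrated in the sense of Dawid~\cite{Daw82}, maximize the expected logarithmic
return as if the forecasts were true, and obtain (\ref{opt}) almost surely.
The passage from calibration to optimality follows Foster and
Vohra~\cite{FoV97}. The difficulty lies in producing the forecasts.
In~\cite{Vyu14}, as in Mannor and Stoltz~\cite{MaS10}, they come from the
Blackwell approachability theorem~\cite{Bla56}.

Several other proofs of calibration are known. For two outcomes there are very
simple rules~\cite{Fos99,FoH21}, which rely on the order of the real line. For
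many outcomes, as needed here, the short proofs of Hart~\cite{Har22} and of Foster
and Hart~\cite{FoH21,FoH23} rest on the minimax theorem. A second group of proofs
combines regret-minimizing algorithms through the stationary distribution of a
Markov chain; see Foster and Vohra~\cite{FoV98}, and the uses of the
Blum--Mansour reduction~\cite{BlM07} in~\cite{FKO25,CHJL26}. A third group
averages past outcomes over many time scales~\cite{Pen25,FGMS25,FiM26}. In this
group the rule of Fishelson and Mohri~\cite{FiM26} is easy to state; its analysis
uses bounds for the discrete Hilbert transform, followed by a separate argument
for the forecasts actually drawn.

In Section~\ref{main} we prove V'yugin's theorem without these tools. We use the
fact that a map of a finite set into itself has a cycle, one quadratic identity,
and the Cauchy--Schwarz inequality. The law of large numbers for bounded
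martingale differences is applied once, at the end.

The closest earlier argument is that of Foster and
Hart~\cite[Sections~3 and~5]{FoH23}. From it we take the quadratic calibration
score and its analysis by the variance update formula of Welford~\cite{Wel62}.
They observe that one would like a forecast equal to the mean of the outcomes
that have followed it, and they obtain a randomized substitute from a minimax
theorem. Our contribution is to replace that step: once the means are rounded to
the grid, any cycle is a substitute. The uniform distribution on a cycle is the
deterministic special case of the stationary distributions mentioned above, and
Zhang et al.~\cite{ZAFS24} avoid fixed points in a related way, by averaging over
the iterates of a map. We do not know of an earlier proof of calibration by
cycles.

In Section~\ref{rate} we check that the simpler proof loses nothing in the rate
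of convergence.

\section{Main result}\label{main}

{\bf Portfolio game}. A forecast is a probability distribution $\vs$ on a finite
subset of $A$. For every forecast fix any log-optimal portfolio
\begin{equation}\label{kelly}
\vb^*(\vs)\in\argmax_{\vb\in\Gamma}E_{{\bf X}\sim\vs}\log(\vb\cdot{\bf X}).
\end{equation}
The game of~\cite{Vyu14} is shown in Fig.~\ref{game}. {\it Market} may use all
that has been announced or drawn so far. Conditionally on everything preceding
the draw, including $\vx_t$, the forecast $\vp_t$ has distribution $\vP_t$.

\begin{figure}
\fbox{\parbox{0.96\textwidth}{%
FOR $t=1,2,\dots$\\
\hspace*{1em}{\it Market} reveals $\vz_t\in C$.\\
\hspace*{1em}{\it Investor} reveals a distribution $\vP_t$ on a finite set of forecasts.\\
\hspace*{1em}{\it Market} reveals $\vx_t\in A$.\\
\hspace*{1em}A forecast $\vp_t$ is drawn from $\vP_t$, and {\it Investor}'s portfolio is
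$\vb_t^*=\vb^*(\vp_t)$.\\
ENDFOR}}
\caption{Investing by randomized forecasts}\label{game}
\end{figure}

\noindent{\bf Calibration by cycles}. An $\epsilon$-grid in a set is a finite
subset that comes within distance $\epsilon$ of every point of the set. Ties
between nearest grid points are broken by a fixed order, and $\|\cdot\|$ is the
Euclidean norm.

Fix grids $\tilde C\subseteq C$ and $\tilde A\subseteq A$ with $K$ and $M$ points.
Let $\vc_t$ and $\va_t$ be the grid points nearest to $\vz_t$ and $\vx_t$. The
distributions on $\tilde A$ form a simplex in $\mathbb R^M$ of diameter at most
$\sqrt2$. Let $\vy_t$ be its vertex corresponding to $\va_t$. Forecasts are taken
from an $\epsilon$-grid $\tilde P$ in this simplex, with $N$ points.

The \emph{bin} $(\vc,\vs)\in\tilde C\times\tilde P$ consists of the rounds with
$\vc_t=\vc$ and $\vp_t=\vs$. After $T$ rounds, let $m_T(\vc,\vs)$ be its size and
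$\vq_T(\vc,\vs)$ the mean of its vectors $\vy_t$; for an empty bin put
$\vq_T(\vc,\vs)=\vs$. The \emph{calibration error} is
$$
D_T=\sum_{\vc,\vs}m_T(\vc,\vs)\,\|\vq_T(\vc,\vs)-\vs\|_1\le 2T.
$$

In round $t$ the \emph{cycle forecaster} considers the map
$g_t:\tilde P\to\tilde P$ given by
$$
g_t(\vs)=\mbox{the point of $\tilde P$ nearest to }\vq_{t-1}(\vc_t,\vs).
$$
It iterates $g_t$, starting from the first point of $\tilde P$, until a point
repeats, and takes $\vP_t$ to be uniform on the cycle so found. Since $g_t$
permutes this cycle, $\vp_t$ and $g_t(\vp_t)$ have the same conditional
distribution. So, however {\it Market} chooses $\vx_t$,
\begin{equation}\label{cycle}
E\|\vy_t-\vp_t\|^2=E\|\vy_t-g_t(\vp_t)\|^2.
\end{equation}

\begin{theorem}\label{calib}
For every strategy of Market and every $T\ge1$, the cycle forecaster satisfies
$$
\frac{E D_T}{T}\le\sqrt{3M\epsilon+2KMN\,\frac{1+\ln T}{T}}.
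$$
\end{theorem}
{\it Proof}. Put $\Phi_t=\sum_{\vc,\vs}m_t(\vc,\vs)\|\vq_t(\vc,\vs)-\vs\|^2$, so
that $\Phi_0=0$. Round $t$ changes only the bin $(\vc_t,\vp_t)$. Let $m$ and $\vq$
be its size and mean before the round, and let $\vu=\vq-\vp_t$,
$\vv=\vy_t-\vp_t$. Then
\begin{align*}
\Phi_t-\Phi_{t-1}
&=\frac{\|m\vu+\vv\|^2}{m+1}-m\|\vu\|^2
 =\|\vv\|^2-\frac{m}{m+1}\|\vv-\vu\|^2\\
&\le\|\vy_t-\vp_t\|^2-\|\vy_t-\vq\|^2+\frac2{m+1}\\
&\le\|\vy_t-\vp_t\|^2-\|\vy_t-g_t(\vp_t)\|^2+3\epsilon+\frac2{m+1}.
\end{align*}
The inequalities hold because distances in the simplex are at most $\sqrt2$,
$\|g_t(\vp_t)-\vq\|\le\epsilon$, and $2\sqrt2<3$.

Sum over $t\le T$ and take expectations. The two squares cancel by (\ref{cycle}).
In each of the $KN$ bins, the numbers $1/(m+1)$ are $1,\frac12,\frac13,\dots$ and
add up to at most $1+\ln T$. Hence $E\Phi_T\le3\epsilon T+2KN(1+\ln T)$.
The Cauchy--Schwarz inequality, applied over bins and coordinates with weights
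$m_T(\vc,\vs)$, gives $D_T^2\le MT\Phi_T$. Therefore
$(ED_T)^2\le MT\,E\Phi_T$, which is the claim. \qed

\medskip\noindent{\bf Optimal portfolio construction}. To \emph{refine the
discretization} means to cut time into consecutive finite intervals
$I_1,I_2,\dots$ and to use $\mu_n$-grids in $C$ and $A$ during $I_n$, where
$\mu_n\to0$. Each interval has its own finite set of forecasts and its own bins.
Let $\Delta_T$ be the sum of the calibration errors of the intervals, counting
only the rounds $t\le T$. The forecasts are \emph{well-calibrated} if
$\Delta_T/T\to0$.

We use the following schedule. At level $l=1,2,\dots$ take $(1/l)$-grids in $C$
and $A$, and put $\epsilon=1/(Ml^2)$. By Theorem~\ref{calib} there is a number
$T_l$ such that, at this level and for every strategy of {\it Market},
\begin{equation}\label{level}
ED_T\le 2T/l\qquad\mbox{for all }T\ge T_l.
\end{equation}
Since $D_T\le2T$, we may take $1=T_1<T_2<\cdots$. Let $I_n$ consist of $n$ rounds,
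and run on it a fresh cycle forecaster of level $l(n)=\max\{l:T_l\le n\}$. Then
$\mu_n=1/l(n)\to0$.

\begin{theorem}\label{mainthm}
Let $\vb_t^*=\vb^*(\vp_t)$ be defined by (\ref{kelly}).
\begin{itemize}
\item[\rm(i)] For any refinement and any method of forecasting, on every
trajectory with well-calibrated forecasts, (\ref{opt}) holds for all continuous
$\vb(\cdot):C\to\Gamma$.
\item[\rm(ii)] For every strategy of Market, the forecasts constructed above are
almost surely well-calibrated.
\end{itemize}
Thus, with probability one, the constructed portfolio satisfies (\ref{opt}) for all
continuous stationary strategies simultaneously.
\end{theorem}
{\it Proof}. (i) Fix a continuous $\vb(\cdot)$, and put
$$
F(\vz,\vw,\vx)=\log\frac{\vb(\vz)\cdot\vx}{\vw\cdot\vx},
\qquad\mbox{so that}\qquad
\log\frac{S_T}{S_T^*}=\sum_{t=1}^TF(\vz_t,\vb_t^*,\vx_t).
$$
On the compact set $C\times\Gamma\times A$ the function $F$ is uniformly
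continuous, and $|F|\le L=\log(\lambda_2/\lambda_1)$. Since $\mu_n\to0$, replacing
$\vz_t,\vx_t$ by $\vc_t,\va_t$ changes the $t$th term by at most some
$\omega_t\to0$.

Consider a bin $(\vc,\vs)$ of any interval, with size $m$ and mean $\vq$ at time
$T$. Let $\vh$ be the vector with coordinates $F(\vc,\vb^*(\vs),\va)$, where $\va$
runs over the return grid of that interval. By (\ref{kelly}) we have
$\vh\cdot\vs\le0$. So the rounded terms belonging to this bin add up to
$$
m\,(\vh\cdot\vq)\le m\,(\vh\cdot(\vq-\vs))\le Lm\|\vq-\vs\|_1.
$$
Summing over all bins gives
\begin{equation}\label{regret}
\log\frac{S_T}{S_T^*}\le L\Delta_T+\sum_{t=1}^T\omega_t.
\end{equation}
For well-calibrated forecasts the right side is $o(T)$, which proves (\ref{opt}).

(ii) Write the calibration error of the completed interval $I_n$ as $nd_n$, where
$0\le d_n\le2$. Let $e_n$ be the conditional expectation of $d_n$ given the play
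before $I_n$. By (\ref{level}), $e_n\le2/l(n)\to0$. The variables $d_n-e_n$ are
uniformly bounded martingale differences, so their averages tend to zero almost
surely~\cite{Azu67}. Hence $\frac1r\sum_{n\le r}d_n\to0$ almost surely. If $r$
intervals are complete at time $T$, then $T\ge r^2/2$ and at most $r$ further
rounds have been played. Therefore, almost surely,
\begin{equation}\label{glue}
\frac{\Delta_T}{T}\le\frac1T\Bigl(2r+r\sum_{n\le r}d_n\Bigr)
\le\frac2r\Bigl(2+\sum_{n\le r}d_n\Bigr)\longrightarrow0.
\end{equation}
The theorem is proved. \qed

\medskip\noindent{\bf Comparison with the original statement}. In~\cite{Vyu14} a
forecast is a table of distributions, with one row for each $\vc\in\tilde C$. Only
the row of the current signal enters the portfolio. Our forecasts are tables with
equal rows, and for them $D_T/T$ is exactly the quantity bounded
in~\cite[Theorem~2]{Vyu14}. So Theorem~\ref{mainthm} gives
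\cite[Theorem~3]{Vyu14} with the same protocol, portfolio rule and measure of
calibration, for any compact metric space of signals.

The result also covers the forecasts supplied by Blackwell's strategy. Replacing a
table by its current row merges bins, which cannot increase the error, by the
triangle inequality. Hence part~(i) applies to those forecasts under every schedule
that keeps them well-calibrated. The proof of part~(ii) provides such a schedule,
because it uses only (\ref{level}), and Blackwell's strategy with accuracy $1/l$
meets that bound by its uniform rate of approach~\cite{Bla56,MaS10}. This remark
plays no part in the proofs above.

\section{Some remarks on rate of convergence}\label{rate}

Let $C$ be a closed interval and let $\vb(\cdot)$ be Lipschitz. For this case
\cite[Section~3]{Vyu14} indicates the rate $(\log T)^{-\alpha}$ in (\ref{opt}) for
every $\alpha<1/(k+2)$. Our construction allows any fixed $\alpha\in(0,1/k)$.

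At level $l$ we can take $K=O(l)$, $M=O(l^k)$ and, by the usual volume bound for
grids in a subset of the unit ball, $N\le(3/\epsilon)^M$. Thus
$\ln(KMN)=O(l^k\ln(l+1))$. By Theorem~\ref{calib}, the bound (\ref{level}) holds
once $2KMN(1+\ln T)/T\le1/l^2$. So we can choose the thresholds with
$\ln T_l=O(l^{1/\alpha})$. Then $1/l(n)=O((\ln(n+1))^{-\alpha})$, and splitting
the sum at $n=\sqrt r$ gives
$$
\sum_{n\le r+1}\frac1{l(n)}=O\bigl(r(\ln(r+1))^{-\alpha}\bigr).
$$

Azuma's inequality~\cite{Azu67} states that a sum of $r$ martingale differences,
each at most $2$ in absolute value, exceeds $w>0$ with probability at most
$\exp(-w^2/(8r))$. Let $0<\delta<1$. By a union bound, with probability at least
$1-\delta$,
$$
\sum_{n\le r}d_n\le\sum_{n\le r}\frac2{l(n)}+\sqrt{8r\ln\frac{r(r+1)}{\delta}}
\qquad\mbox{for all }r.
$$
The function $F$ is now Lipschitz, so $\omega_t=O(1/l(n))$ for $t\in I_n$.
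Substitute these estimates into (\ref{regret}) and (\ref{glue}), where $r$ is of
order $\sqrt T$. With probability at least $1-\delta$, for all $T\ge2$,
$$
\frac1T\log\frac{S_T^*}{S_T}\ge
-c\,(\ln T)^{-\alpha}-c\,T^{-1/4}\sqrt{\ln(T/\delta)}.
$$
Here $c$ depends only on $\alpha$, $k$, $\lambda_1$, $\lambda_2$, $C$ and the
Lipschitz constant of $\vb(\cdot)$.

\section{Conclusion}

The calibrated forecasts behind V'yugin's portfolio can be found by following a
map of a finite set until it repeats. The equality (\ref{cycle}) then does the
work of the vector-valued game and the approachability theorem. Only the bin of
the drawn forecast is updated, so the bound applies directly to the forecasts on
which the investor acts.

The proof of Theorem~\ref{mainthm} uses only the continuity of the payoff
$\log(\vb\cdot\vx)$. The same forecasts therefore serve every continuous payoff on
$\Gamma\times A$. As in~\cite{Vyu14}, the grid of forecasts is very large, and the
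guaranteed convergence is slow.

\begin{thebibliography}{99}

\bibitem{AlC88} Algoet, P., Cover, T.: Asymptotic optimality and asymptotic
equipartition properties of log-optimum investment. Ann. Probab. 16, 876--898 (1988)

\bibitem{Azu67} Azuma, K.: Weighted sums of certain dependent random variables.
T\^ohoku Math. J. 19, 357--367 (1967)

\bibitem{Bla56} Blackwell, D.: An analog of the minimax theorem for vector payoffs.
Pacific J. Math. 6, 1--8 (1956)

\bibitem{BlM07} Blum, A., Mansour, Y.: From external to internal regret.
J. Mach. Learn. Res. 8, 1307--1324 (2007)

\bibitem{Bre61} Breiman, L.: Optimal gambling systems for favorable games.
Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol.~1, 65--78 (1961)

\bibitem{CHJL26} Chen, Y., Huang, Z., Jordan, M.I., Luo, H.: Calibeating made
simple. arXiv:2603.22167 (2026)

\bibitem{Cov91} Cover, T.: Universal portfolios. Math. Finance 1, 1--29 (1991)

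\bibitem{CoO96} Cover, T., Ordentlich, E.: Universal portfolios with side
information. IEEE Trans. Inform. Theory 42, 348--363 (1996)

\bibitem{Daw82} Dawid, A.P.: The well-calibrated Bayesian. J. Amer. Statist.
Assoc. 77, 605--610 (1982)

\bibitem{FGMS25} Fishelson, M., Golowich, N., Mohri, M., Schneider, J.:
High-dimensional calibration from swap regret. arXiv:2505.21460 (2025)

\bibitem{FKO25} Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R.,
Schneider, J., Teng, Y.: Full swap regret and discretized calibration.
arXiv:2502.09332 (2025)

\bibitem{FiM26} Fishelson, M., Mohri, M.: High-dimensional online calibration
from harmonic weights. arXiv:2610.07740 (2026)

\bibitem{Fos99} Foster, D.P.: A proof of calibration via Blackwell's
approachability theorem. Games Econom. Behav. 29, 73--78 (1999)

\bibitem{FoH21} Foster, D.P., Hart, S.: Forecast hedging and calibration.
J. Polit. Econ. 129, 3447--3490 (2021)

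\bibitem{FoH23} Foster, D.P., Hart, S.: ``Calibeating'': beating forecasters at
their own game. Theoret. Econ. 18, 1441--1474 (2023); arXiv:2209.04892

\bibitem{FoV97} Foster, D.P., Vohra, R.: Calibrated learning and correlated
equilibrium. Games Econom. Behav. 21, 40--55 (1997)

\bibitem{FoV98} Foster, D.P., Vohra, R.: Asymptotic calibration.
Biometrika 85, 379--390 (1998)

\bibitem{Har22} Hart, S.: Calibrated forecasts: the minimax proof.
arXiv:2209.05863 (2022)

\bibitem{MaS10} Mannor, S., Stoltz, G.: A geometric proof of calibration.
Math. Oper. Res. 35, 721--727 (2010)

\bibitem{Pen25} Peng, B.: High dimensional online calibration in polynomial time.
Proc. FOCS (2025)

\bibitem{Vov06} Vovk, V.: Competing with stationary prediction strategies.
arXiv:cs/0607067 (2006)

\bibitem{Vyu14} V'yugin, V.: Log-optimal portfolio selection using the Blackwell
approachability theorem. arXiv:1410.5996 (2014)

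\bibitem{Wel62} Welford, B.P.: Note on a method for calculating corrected sums of
squares and products. Technometrics 4, 419--420 (1962)

\bibitem{ZAFS24} Zhang, B.H., Anagnostides, I., Farina, G., Sandholm, T.:
Efficient $\Phi$-regret minimization with low-degree swap deviations in
extensive-form games. arXiv:2402.09670 (2024)

\end{thebibliography}

\end{document}
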